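\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{bm}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\hs}{\hat{\bm{s}}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\hv}{\hat{\bm{v}}}
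\newcommand{\kef}{\kappa_{\textnormal{ef}}}
\newcommand{\keg}{\kappa_{\textnormal{eg}}}
\newcommand{\keh}{\kappa_{\textnormal{eh}}}
\newcommand{\ginc}{\gamma_{\textnormal{inc}}}
\newcommand{\gbar}{\overline{\gamma}_{\textnormal{inc}}}
\newcommand{\gdec}{\gamma_{\textnormal{dec}}}
\newcommand{\glo}{\gamma_{\textnormal{lo}}}
\newcommand{\ghi}{\gamma_{\textnormal{hi}}}
\newcommand{\flow}{f_{\textnormal{low}}}

\begin{document}
\title{A short proof of the complexity bounds for random subspace model-based derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high probability complexity bounds of [Cartis \& Roberts, arXiv:2608.17307] for derivative-free trust-region methods in random subspaces.
These include the $\bigO(pn\epsilon^{-2})$ evaluation bound for rescaled Johnson--Lindenstrauss transforms (JLTs).
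The iteration-counting lemmas behind these bounds are replaced by one potential function, which adds the objective gap to the logarithmic distance of the trust-region radius from a fixed value.
It falls by at least one on each well-aligned iteration, and rises by at most a constant on any other.
The first- and second-order bounds both follow, with the same dependence on the model and subspace constants as before.
\end{abstract}

\textbf{Keywords:} derivative-free optimization, trust-region methods, random subspaces, drift analysis.
\\

\textbf{Mathematics Subject Classification:} 65K05, 90C30, 90C56

\section{Introduction}
In \cite{CR23}, Cartis \& Roberts proposed a derivative-free trust-region method for $n$-dimensional problems that builds and minimizes each model in a random $p$-dimensional subspace.
Their recent note \cite[Theorem 2.2]{Note} states that, with high probability, it finds a point with gradient norm at most $\epsilon$ within
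\begin{align}
    \bigO\left(\kappa_H(\kappa_d+1)^2\alpha_Q^{-2}\epsilon^{-2}\right) \label{eq_target}
\end{align}
iterations.
Here $\kappa_H$ bounds the model Hessians, $\kappa_d$ measures the model error, and $\alpha_Q$ is the fraction of the gradient that the subspace is likely to retain.
They deduce that a JLT divided by $\sqrt{n}$ needs $\bigO(pn\epsilon^{-2})$ objective evaluations with $p=\bigO(1)$, the order that Scheinberg \& Chaudhry \cite{SC26} obtained in expectation for Haar matrices.
They also give second-order versions of both results, for the method of \cite{CR26}.

The proofs in \cite{Note} invoke the analyses in \cite{CR23,CR26}.
Following \cite{CS18}, these sort the iterations by outcome, by alignment and by the size of the radius, and then combine inequalities between the sizes of the resulting classes (see e.g.~\cite[Lemmas 3.10--3.13]{CR26}, or \cite{CX26} for a recent instance).
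Other routes are known for related methods.
Blanchet et al.~\cite{BCMS19} use a potential built from the objective and the squared radius; its drift vanishes with the radius, so a renewal argument is needed as well.
Shashaani et al.~\cite{SCD26} use the Borel--Cantelli lemma, but need a growing subspace dimension to reach the exponent $2$.
The shortest high probability argument we know is that of Gratton et al.~\cite{GRVZ15,GRVZ18}, which bounds the sum of the squared radii, uses this to count the accurate iterations, and applies a Chernoff bound.
It measures the objective decrease by the radius alone, which in the present setting leads to $\kappa_H(\kappa_d+\kappa_H)^2$ in place of the factor $\kappa_H(\kappa_d+1)^2$ in \eqref{eq_target}.

We show that \eqref{eq_target} follows from one inequality about a single iteration, which is checked in three short cases and then summed (Lemma~\ref{lem_drift}).
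The same lemma gives the second-order bound.
It also needs no model accuracy on badly aligned iterations.
As a result, Markov's and Chebyshev's inequalities suffice for the first-order JLT bound, with no spectral norm estimate and no rejection of large matrices.

The shape of our potential is borrowed from Akimoto, Auger \& Glasmachers \cite{AAG18}, who analyze an evolution strategy by putting logarithmic penalties on step sizes that are too small or too large.
Passing from drift to an exponential tail is classical \cite{Hajek82}.
The estimates for an individual trust-region step are the usual ones \cite{CSV09,CR23,CR26}, and we reprove them where they are used.
The choice of scaling is due to \cite{Note}.

\section{First-Order Complexity Analysis}
We wish to minimize a continuously differentiable function $f:\R^n\to\R$ from its values alone.
Given an iterate $\bx_k$, a radius $\Delta_k$ and a random $Q_k\in\R^{n\times p}$, the method approximates $\hat{f}_k(\hs):=f(\bx_k+Q_k\hs)$ by
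\begin{align}
    \hat{m}_k(\hs) := f(\bx_k)+\hg_k^T\hs+\frac{1}{2}\hs^T\hat{H}_k\hs. \label{eq_model}
\end{align}
This model is \emph{$Q_k$-fully linear} if, whenever $\|\hs\|\leq\Delta_k$,
\begin{align}
    |\hat{f}_k(\hs)-\hat{m}_k(\hs)|\leq\kef\Delta_k^2 \qquad\text{and}\qquad \|\grad\hat{f}_k(\hs)-\grad\hat{m}_k(\hs)\|\leq\keg\Delta_k. \label{eq_fl}
\end{align}
Algorithm~\ref{alg_first} is \cite[Algorithm 1]{CR23} in the setting of \cite{Note}.\footnote{The listing in \cite{CR23} also has a flag that retains the previous subspace in order to improve the model. In \cite{Note}, all models are fully linear and a subspace is drawn at every iteration, so we omit the flag; see also Remark~\ref{rem_reuse}.}

\begin{algorithm}[ht]
\caption{First-order random subspace method}\label{alg_first}
\textbf{Input:} $\bx_0\in\R^n$; $0<\Delta_0\leq\Delta_{\max}$; $\gamma_C,\gamma_F,\gdec\in(0,1)$; $1<\ginc\leq\gbar$; $\epsilon_C,\mu,\beta_F>0$; $0<\eta_1\leq\eta_2<1$.

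For $k=0,1,2,\ldots$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
    \item Draw $Q_k$ and build the model \eqref{eq_model}.
    \item (Criticality step) If $\|\hg_k\|<\min(\epsilon_C,\Delta_k/\mu)$, end the iteration with $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}=\gamma_C\Delta_k$.
    \item Compute a step $\hs_k$ with $\|\hs_k\|\leq\Delta_k$, and let $d_k:=\hat{m}_k(\bzero)-\hat{m}_k(\hs_k)$.
    \item (Safety step) If $\|\hs_k\|<\beta_F\Delta_k$, end the iteration with $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}=\gamma_F\Delta_k$.
    \item Let $\rho_k:=(f(\bx_k)-\hat{f}_k(\hs_k))/d_k$. If $\rho_k\geq\eta_1$, the iteration is \emph{successful} and $\bx_{k+1}=\bx_k+Q_k\hs_k$; otherwise $\bx_{k+1}=\bx_k$. Set
    \[
        \Delta_{k+1}=\begin{cases}
            \min(\max(\ginc\Delta_k,\gbar\|\hs_k\|),\Delta_{\max}), & \rho_k\geq\eta_2,\\
            \max(\gdec\Delta_k,\|\hs_k\|), & \eta_1\leq\rho_k<\eta_2,\\
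            \min(\gdec\Delta_k,\|\hs_k\|), & \rho_k<\eta_1.
        \end{cases}
    \]
\end{enumerate}
\end{algorithm}

\begin{assumption} \label{ass_basic}
    We have $f\geq\flow$, and there is $c_1\in[1/2,1]$ such that $\beta_F\leq\sqrt{1+2c_1}-1$ and every computed step satisfies
    \begin{align}
        d_k\geq c_1\|\hg_k\|\min\left(\Delta_k,\frac{\|\hg_k\|}{\max(\|\hat{H}_k\|,1)}\right). \label{eq_cauchy}
    \end{align}
\end{assumption}

\begin{assumption} \label{ass_good}
    Fix $\alpha_Q>0$ and $\kappa_H\geq1$.
    Call iteration $k$ \emph{good} if $\|Q_k^T\grad f(\bx_k)\|\geq\alpha_Q\|\grad f(\bx_k)\|$, the model is $Q_k$-fully linear and $\|\hat{H}_k\|\leq\kappa_H$, and \emph{bad} otherwise.
    Conditional on the earlier iterations, each iteration is bad with probability at most $\delta_S$.
\end{assumption}

This asks less than \cite{Note}, where the two conditions on the model always hold and $\|Q_k\|$ is bounded.

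Let $\glo:=\min(\gamma_C,\gamma_F,\gdec,\beta_F)$ and $\ghi:=\max(\gamma_C,\gamma_F,\gdec)$.
Inspecting the algorithm, we see that
\begin{equation} \label{eq_rules}
\begin{gathered}
    \flow\leq f(\bx_{k+1})\leq f(\bx_k) \quad\text{and}\quad \glo\Delta_k\leq\Delta_{k+1}\leq\gbar\Delta_k \quad\text{for all $k$},\\
    \Delta_{k+1}\leq\ghi\Delta_k \quad\text{unless iteration $k$ is successful}.
\end{gathered}
\end{equation}
Our condition on the radius parameters will be $\delta_S<\delta_*$, where
\begin{align}
    C_-:=\frac{\log(1/\glo)}{\log\ginc}, \qquad C_+:=\frac{\log\gbar}{\log(1/\ghi)}, \qquad C:=\max(C_-,C_+), \qquad \delta_*:=\frac{1}{1+C}. \label{eq_C}
\end{align}
It takes the place of the restrictions on $\ginc$ and $\delta_S$ that \cite{Note} inherits from \cite{CR23}.
The next lemma is the only place where we look at more than one iteration.

\begin{lemma} \label{lem_drift}
    Suppose \eqref{eq_rules} holds, each iteration is bad with conditional probability at most $\delta_S$, and $\omega:=\delta_*-\delta_S>0$.
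    Let $K\leq\infty$ be a random index, and let $\Delta_*\in(0,\Delta_0]$ and $h>0$ be constants such that, on every good iteration $k<K$:
    \begin{enumerate}[label=(\alph*)]
        \item if $\Delta_{k+1}<\Delta_*$, then $\Delta_{k+1}\geq\ginc\Delta_k$; and
        \item if $\Delta_{k+1}\geq\Delta_*$ and the iteration is successful, then $f(\bx_k)-f(\bx_{k+1})\geq h$.
    \end{enumerate}
    Then $\Prob{K>N}\leq e^{-\omega^2N/2}$ for every integer $N\geq2\Phi_0/\omega$, where
    \[
        \Phi_0:=(1+C_+)\frac{f(\bx_0)-\flow}{h}+\frac{\log(\Delta_0/\Delta_*)}{\log(1/\ghi)}.
    \]
\end{lemma}
\begin{proof}
    Define
    \[
        \Phi_k:=(1+C_+)\frac{f(\bx_k)-\flow}{h}+V_k, \qquad V_k:=\max\left(\frac{\log(\Delta_*/\Delta_k)}{\log\ginc},\ \frac{\log(\Delta_k/\Delta_*)}{\log(1/\ghi)}\right)\geq0.
    \]
    Thus $V_k$ measures how many expansions or contractions separate $\Delta_k$ from $\Delta_*$.
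    We claim that, for $k<K$,
    \begin{align}
        \Phi_{k+1}-\Phi_k\leq\begin{cases}-1, & \text{if iteration $k$ is good},\\ C, & \text{if it is bad}.\end{cases} \label{eq_drift}
    \end{align}
    The first term of $\Phi_k$ never increases, and $V_{k+1}-V_k$ is at most the change in whichever expression attains the maximum in $V_{k+1}$.
    \begin{enumerate}[label=(\roman*)]
        \item If $\Delta_{k+1}<\Delta_*$, then $V_{k+1}-V_k\leq\log(\Delta_k/\Delta_{k+1})/\log\ginc$. This is always at most $C_-$, and on a good iteration it is at most $-1$ by (a).
        \item If $\Delta_{k+1}\geq\Delta_*$ and the iteration is not successful, then $V_{k+1}-V_k\leq\log(\Delta_{k+1}/\Delta_k)/\log(1/\ghi)\leq-1$.
        \item If $\Delta_{k+1}\geq\Delta_*$ and the iteration is successful, the same quotient is at most $C_+$. On a good iteration, the first term of $\Phi_k$ falls by at least $1+C_+$ by (b).
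    \end{enumerate}
    This proves \eqref{eq_drift}.

    Let $B$ be the number of bad iterations among the first $N$.
    If $K>N$, summing \eqref{eq_drift} gives $0\leq\Phi_N\leq\Phi_0-N+(1+C)B$, and so $B\geq\delta_*N-\Phi_0\geq(\delta_S+\omega/2)N$.
    For $\lambda>0$, conditioning on one iteration at a time gives
    \[
        \E[e^{\lambda B}]\leq(1-\delta_S+\delta_Se^{\lambda})^N\leq e^{(\delta_S\lambda+\lambda^2/8)N},
    \]
    where the second inequality is Hoeffding's lemma \cite{Hoeffding63} for a Bernoulli variable.
    Markov's inequality with $\lambda=2\omega$ yields $\Prob{B\geq(\delta_S+\omega/2)N}\leq e^{-\omega^2N/2}$.
\end{proof}

We now obtain \cite[Theorem 2.2]{Note} by checking (a) and (b).

\begin{theorem} \label{thm_first}
    Suppose Assumptions~\ref{ass_basic} and \ref{ass_good} hold, $\omega:=\delta_*-\delta_S>0$ and $0<\epsilon\leq1/\alpha_Q$.
    Let $\kappa_d:=\max(\kef,\keg)$ and $K_\epsilon:=\min\{k:\|\grad f(\bx_k)\|\leq\epsilon\}$.
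    Then Algorithm~\ref{alg_first} satisfies
    \[
        \Prob{K_\epsilon\leq N}\geq1-e^{-\omega^2N/2} \qquad\text{for all integers}\qquad N\geq A\,\kappa_H(\kappa_d+1)^2\alpha_Q^{-2}\epsilon^{-2},
    \]
    where $A$ depends only on $f(\bx_0)-\flow$, $c_1$, $\omega$ and the scalar inputs of the algorithm.
\end{theorem}
\begin{proof}
    Set
    \[
        a:=\alpha_Q\epsilon, \qquad \kappa:=\max\left(\frac{1}{\mu},\ \kappa_H,\ \frac{\kappa_d}{c_1(1-\eta_2)}\right), \qquad \Delta_*:=\min\left(\Delta_0,\ \frac{\glo a}{\kappa+\kappa_d}\right).
    \]
    On a good iteration $k<K_\epsilon$, \eqref{eq_fl} at $\hs=\bzero$ gives
    \begin{align}
        \|\hg_k\|+\kappa_d\Delta_k\geq\|Q_k^T\grad f(\bx_k)\|\geq a. \label{eq_grad}
    \end{align}

    (a) If $\Delta_{k+1}<\Delta_*$, then $\Delta_k\leq a/(\kappa+\kappa_d)$, and so $\|\hg_k\|\geq\kappa\Delta_k$ by \eqref{eq_grad}.
    Hence there is no criticality step.
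    Writing $t:=\|\hs_k\|/\Delta_k$ and using $\kappa_H\Delta_k\leq\|\hg_k\|$ in \eqref{eq_cauchy} and \eqref{eq_model}, we get
    \[
        c_1\|\hg_k\|\Delta_k\leq d_k\leq(t+t^2/2)\|\hg_k\|\Delta_k.
    \]
    Thus $t\geq\sqrt{1+2c_1}-1\geq\beta_F$, and there is no safety step.
    By \eqref{eq_fl}, $1-\rho_k\leq\kappa_d\Delta_k^2/d_k\leq\kappa_d/(c_1\kappa)\leq1-\eta_2$.
    Since $\Delta_{k+1}<\Delta_{\max}$, the update rule gives $\Delta_{k+1}\geq\ginc\Delta_k$.

    (b) A successful iteration has $\|\hg_k\|\geq\epsilon_C$ or $\Delta_k\leq\mu\|\hg_k\|$, so \eqref{eq_grad} gives $\|\hg_k\|\geq g_*:=\min(\epsilon_C,a/(1+\mu\kappa_d))$.
    If also $\Delta_{k+1}\geq\Delta_*$, then $\Delta_k\geq\Delta_*/\gbar$, and by \eqref{eq_cauchy}
    \[
        f(\bx_k)-f(\bx_{k+1})\geq\eta_1d_k\geq h:=\eta_1c_1g_*\min(\Delta_*/\gbar,\ g_*/\kappa_H).
    \]

    As $a\leq1\leq\kappa_H$, we have $1/g_*=\bigO((\kappa_d+1)/a)$ and $1/\Delta_*=\bigO(\kappa_H(\kappa_d+1)/a)$.
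    Therefore $\Phi_0=\bigO(\kappa_H(\kappa_d+1)^2a^{-2})$, and Lemma~\ref{lem_drift} with $K=K_\epsilon$ completes the proof.
\end{proof}

The following two remarks are extensions, and the JLT bounds do not depend on them.

\begin{remark} \label{rem_onesided}
    If (b) also holds on bad iterations, then case (iii) always lowers $\Phi_k$ by at least one, so Lemma~\ref{lem_drift} holds with $C=C_-$.
    When $\|\hat{H}_k\|\leq\kappa_H$ for all $k$, we can arrange this by taking $g_*:=\min(\epsilon_C,\Delta_*/(\mu\gbar))$ above, which uses only the criticality test.
    The condition on $\delta_S$ becomes $\delta_S<1/(1+C_-)$, as in \cite{GRVZ18}, and holds for any given $\delta_S<1$ once $\ginc$ is large enough.
    The bound becomes $\bigO(\kappa_H(\kappa_d+\kappa_H)^2\alpha_Q^{-2}\epsilon^{-2})$, which is still \eqref{eq_target} if $\kappa_H=\bigO(\kappa_d+1)$ (e.g.~for linear models).
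\end{remark}

\begin{remark} \label{rem_reuse}
    Suppose all models are fully linear with $\|\hat{H}_k\|\leq\kappa_H$, but a newly drawn subspace may be kept for one more iteration after a criticality step, with Assumption~\ref{ass_good} imposed only on new draws.
    The iterate has not moved, so the extra iteration is bad only if the draw was.
    Hence $B$ is at most twice the number of bad draws, and applying the tail bound to the latter gives Theorem~\ref{thm_first} with $\delta_*/2$ in place of $\delta_*$.
    Some limit on reuse is necessary, since a subspace orthogonal to $\grad f(\bx_k)$ can trigger criticality steps forever.
\end{remark}

\subsection{Evaluation Complexity for Rescaled JLTs}
We need only two properties of a random matrix $S\in\R^{p\times n}$: for constants $\nu>0$, $\alpha\in(0,1)$ and $\delta<\delta_*$,
\begin{align}
    \E\|S\|_F^2\leq\nu n \qquad\text{and}\qquad \Prob{\|S\bv\|<\alpha}\leq\delta \quad\text{for all unit vectors $\bv$}. \label{eq_jlt}
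\end{align}
Both hold for Gaussian and hashing JLTs with $p$ independent of $n$, as we now check.

If $S$ has independent $N(0,1/p)$ entries, then $\|S\bv\|^2$ has mean $1$ and variance $2/p$.
A hashing matrix has independent columns $S_j$, each with $\ell$ nonzero entries $\pm1/\sqrt{\ell}$, in uniformly random positions and with independent uniform signs.
In this case $\|S\bv\|^2=1+2\sum_{i<j}v_iv_jS_i^TS_j$.
The products $S_i^TS_j$ are uncorrelated, with mean $0$ and variance $1/p$, so $\|S\bv\|^2$ has mean $1$ and variance at most $2/p$.
For both ensembles $\E\|S\|_F^2=n$, and Chebyshev's inequality gives \eqref{eq_jlt} with $\alpha=1/2$ and $\delta=4/p$, for any $p>4/\delta_*$.
The next result therefore gives \cite[Corollary 2.4]{Note}.

\begin{corollary} \label{cor_first}
    Suppose Assumption~\ref{ass_basic} holds, $\grad f$ is $L$-Lipschitz and $0<\epsilon\leq1$.
    Let the $Q_k$ be independent copies of $S^T/\sqrt{n}$, where $S$ satisfies \eqref{eq_jlt}, and let $\hat{m}_k$ be the linear interpolant of $\hat{f}_k$ at $\bzero,\Delta_k\be_1,\ldots,\Delta_k\be_p$.
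    Then, with probability $1-e^{-\Omega(n\epsilon^{-2})}$, Algorithm~\ref{alg_first} reaches $\|\grad f(\bx_k)\|\leq\epsilon$ within $\bigO(n\epsilon^{-2})$ iterations and $\bigO(pn\epsilon^{-2})$ evaluations.
\end{corollary}
\begin{proof}
    Fix $\delta_S\in(\delta,\delta_*)$ and let $R:=\nu/(\delta_S-\delta)$.
    By \eqref{eq_jlt} and Markov's inequality, with conditional probability at least $1-\delta_S$ we have
    \[
        \|Q_k\|_F^2\leq R \qquad\text{and}\qquad \|Q_k^T\grad f(\bx_k)\|\geq\frac{\alpha}{\sqrt{n}}\|\grad f(\bx_k)\|.
    \]
    Suppose this occurs.
    By Taylor's theorem, the $i$th entry of $\hg_k-\grad\hat{f}_k(\bzero)$ is at most $\frac12L\|Q_k\be_i\|^2\Delta_k$ in absolute value, so $\|\hg_k-\grad\hat{f}_k(\bzero)\|\leq\frac12LR\Delta_k$.
    Since $\grad\hat{f}_k$ is $LR$-Lipschitz, \eqref{eq_fl} holds with $\kef=LR$ and $\keg=\frac32LR$.
    Now apply Theorem~\ref{thm_first} with $\kappa_H=1$ and $\alpha_Q=\alpha/\sqrt{n}$, and note that an iteration uses at most $p+1$ new evaluations.
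\end{proof}

For fixed $p$, the same proof covers any other model for which $\kappa_d$ and $\kappa_H$ are bounded in terms of $p$, $L$ and $\|Q_k\|$, because $\|Q_k\|\leq\|Q_k\|_F$.

\section{Second-Order Complexity Analysis}
We turn to \cite[Algorithm 2]{CR26}, for twice continuously differentiable $f$.
With $\sigma(\bm{g},H):=\max(\|\bm{g}\|,-\lambda_{\min}(H))$, the optimality measures of the objective, its restriction and the model are
\[
    \sigma_k:=\sigma(\grad f(\bx_k),\grad^2f(\bx_k)), \qquad \hat{\sigma}_k:=\sigma(\grad\hat{f}_k(\bzero),\grad^2\hat{f}_k(\bzero)), \qquad \hat{\sigma}_k^m:=\sigma(\hg_k,\hat{H}_k).
\]
Each iteration draws $Q_k$, builds \eqref{eq_model} and computes a step with $\|\hs_k\|\leq\Delta_k$.
It is successful if $\hat{\sigma}_k^m\geq\mu\Delta_k$ and $\rho_k\geq\eta$, where $\eta\in(0,1)$.
In that case $\bx_{k+1}=\bx_k+Q_k\hs_k$ and $\Delta_{k+1}=\min(\ginc\Delta_k,\Delta_{\max})$; otherwise $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}=\gdec\Delta_k$.

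\begin{assumption} \label{ass_basic2}
    We have $f\geq\flow$, and each $\grad^2f(\bx_k)$ has norm at most $M>0$ and rank at most $r\geq1$.
    For some $\kappa_s>0$, every step satisfies
    \begin{align}
        d_k\geq\kappa_s\max\left(\|\hg_k\|\min\left(\Delta_k,\frac{\|\hg_k\|}{\max(\|\hat{H}_k\|,1)}\right),\ -\lambda_{\min}(\hat{H}_k)\Delta_k^2\right). \label{eq_eigenstep}
    \end{align}
\end{assumption}

Then \eqref{eq_rules} holds with $\glo=\ghi=\gdec$ and $\gbar=\ginc$, and we use these values in \eqref{eq_C}.
The model is \emph{$Q_k$-fully quadratic} if, for $\|\hs\|\leq\Delta_k$, the value, gradient and Hessian of $\hat{f}_k-\hat{m}_k$ have norms at most $\kef\Delta_k^3$, $\keg\Delta_k^2$ and $\keh\Delta_k$ respectively.
Alignment is defined as in \cite[Definition 3.1]{Note}, except that we list the eigenvalues in increasing order.

\begin{definition}
    Let $\bv_1,\bv_2,\ldots$ be orthonormal eigenvectors for the nonzero eigenvalues $\lambda_1\leq\lambda_2\leq\cdots$ of $\grad^2f(\bx_k)$.
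    Given $\alpha\in(0,1)$ and $P_{\max}>0$, a matrix $P_k\in\R^{n\times p}$ is \emph{well-aligned} if $\|P_k\|\leq P_{\max}$ and, with $\hv_i:=P_k^T\bv_i$,
    \[
        \|P_k^T\grad f(\bx_k)\|\geq(1-\alpha)\|\grad f(\bx_k)\|, \qquad \|\hv_1\|\geq1-\alpha, \qquad |\hv_i^T\hv_1|\leq2\alpha \quad (i>1).
    \]
\end{definition}

\begin{assumption} \label{ass_good2}
    We have $Q_k=\beta P_k$ for a fixed $\beta>0$.
    Call iteration $k$ \emph{good} if $P_k$ is well-aligned, the model is $Q_k$-fully quadratic and $\|\hat{H}_k\|\leq\kappa_H$, where $\kappa_H\geq1$.
    Conditional on the earlier iterations, each iteration is bad with probability at most $\delta_S$.
\end{assumption}

A second application of Lemma~\ref{lem_drift} gives \cite[Theorem 3.4]{Note}.

\begin{theorem} \label{thm_second}
    Suppose Assumptions~\ref{ass_basic2} and \ref{ass_good2} hold and $\omega:=\delta_*-\delta_S>0$.
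    For $\epsilon>0$, let
    \[
        \theta:=(1-\alpha)^2-\frac{4M(r-1)\alpha^2}{\epsilon(1-\alpha)^2}, \qquad \xi:=\min(\beta(1-\alpha),\beta^2\theta),
    \]
    and suppose $\theta>0$ and $\xi\epsilon\leq1$.
    Let $\kappa_d:=\max(\kef,\keg,\keh,\kappa_H)$ and $K_\epsilon:=\min\{k:\sigma_k\leq\epsilon\}$.
    Then
    \[
        \Prob{K_\epsilon\leq N}\geq1-e^{-\omega^2N/2} \qquad\text{for all integers}\qquad N\geq A\,(\kappa_d+1)^3\xi^{-3}\epsilon^{-3},
    \]
    where $A$ depends only on $f(\bx_0)-\flow$, $\kappa_s$, $\omega$, $\Delta_0$, $\mu$, $\eta$, $\gdec$ and $\ginc$.
\end{theorem}
\begin{proof}
    Set
    \[
        a:=\xi\epsilon, \qquad \kappa:=\max\left(\mu,\ \kappa_d,\ \frac{\kappa_d}{\kappa_s(1-\eta)}\right), \qquad \Delta_*:=\min\left(\Delta_0,\ \frac{\gdec a}{\kappa+\kappa_d}\right),
    \]
    and let $k<K_\epsilon$ be good.
    We first show $\hat{\sigma}_k\geq a$, by the Rayleigh quotient argument used in \cite{CR26}.
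    If $\|\grad f(\bx_k)\|>\epsilon$, then $\hat{\sigma}_k\geq\beta(1-\alpha)\epsilon$.
    Otherwise $\lambda_1<-\epsilon$, and the Rayleigh quotient of $\grad^2\hat{f}_k(\bzero)=\beta^2\sum_i\lambda_i\hv_i\hv_i^T$ at $\hv_1$ is
    \[
        \beta^2\left(\lambda_1\|\hv_1\|^2+\sum_{i>1}\lambda_i\frac{(\hv_i^T\hv_1)^2}{\|\hv_1\|^2}\right)\leq-\beta^2\theta\epsilon.
    \]
    Next, whichever term attains the maximum in $\hat{\sigma}_k^m$, \eqref{eq_eigenstep} gives
    \begin{align}
        d_k\geq\kappa_s\hat{\sigma}_k^m\min(D^2,\hat{\sigma}_k^m/\kappa_d) \qquad\text{for all } 0<D\leq\min(\Delta_k,1). \label{eq_dec2}
    \end{align}

    (a) If $\Delta_{k+1}<\Delta_*$, then $\Delta_k\leq a/(\kappa+\kappa_d)\leq1$.
    The gradient and Hessian errors at $\bzero$ are then at most $\kappa_d\Delta_k$, so $\hat{\sigma}_k^m\geq a-\kappa_d\Delta_k\geq\kappa\Delta_k\geq\mu\Delta_k$.
    Taking $D=\Delta_k$ in \eqref{eq_dec2} gives $d_k\geq\kappa_s\kappa\Delta_k^3$, and hence $1-\rho_k\leq\kappa_d\Delta_k^3/d_k\leq1-\eta$.
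    The iteration is successful and $\Delta_{k+1}<\Delta_{\max}$, so $\Delta_{k+1}=\ginc\Delta_k$.

    (b) If the iteration is successful and $\Delta_{k+1}\geq\Delta_*$, then $D:=\Delta_*/\ginc$ satisfies $D\leq\min(\Delta_k,1/\kappa_d)$ and $\hat{\sigma}_k^m\geq\mu D$.
    By \eqref{eq_dec2}, $f$ decreases by at least $h:=\eta\kappa_s\mu\min(1,\mu)D^3$.

    Since $1/\Delta_*=\bigO((\kappa_d+1)/a)$, we have $\Phi_0=\bigO((\kappa_d+1)^3a^{-3})$, and Lemma~\ref{lem_drift} applies.
\end{proof}

The condition $\delta_S<\delta_*$ is weaker than the one in \cite{CR26}, which in our notation requires $C_-<1$ and has $C_-/(1-C_-)$ in place of $C_-$ in the definition of $C$.
If $\|\hat{H}_k\|\leq\kappa_H$ for all $k$, then the proof of (b) also applies to bad iterations, and $\delta_S<1/(1+C_-)$ suffices by Remark~\ref{rem_onesided}.

\subsection{Subspace and Model Construction}
Fix $\delta_S\in(0,\delta_*)$ and $p\leq n$.
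As in \cite{Note}, we use JLTs whose norm is $\bigO(\sqrt{n/p})$.
Specifically, we assume that $P\in\R^{n\times p}$ satisfies
\begin{align}
    \Prob{\left|\|P^T\bv\|^2-1\right|>\alpha}\leq2e^{-cp\alpha^2} \qquad\text{and}\qquad \Prob{\|P\|>c'\sqrt{n/p}}\leq\delta_S/2, \label{eq_jlt2}
\end{align}
for all unit vectors $\bv$ and the chosen $\alpha\in(0,1)$, with constants $c,c'>0$.
Both are standard for matrices with independent $N(0,1/p)$ entries \cite[Chapters 2--4]{Vershynin18}.

For the model, take the quadratic interpolant of $\hat{f}_k$ at $\bzero$, $\pm\frac12\Delta_k\be_i$ and $\frac12\Delta_k(\be_i+\be_j)$ for $i<j$, which costs $\bigO(p^2)$ evaluations.
Suppose $\grad^2f$ is Lipschitz, so that $\grad^2\hat{f}_k$ has Lipschitz constant $\bigO(\|Q_k\|^3)$, and let $T_k$ be the second-order Taylor polynomial of $\hat{f}_k$ at $\bzero$.
The quadratic $\hat{m}_k-T_k$ is $\bigO(\|Q_k\|^3\Delta_k^3)$ at the interpolation points.
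The entries of its gradient and Hessian at $\bzero$ are first and second difference quotients of these values, so they are $\bigO(\|Q_k\|^3\Delta_k^2)$ and $\bigO(\|Q_k\|^3\Delta_k)$.
Passing to norms and adding the Taylor remainders, we obtain the usual estimates
\begin{align}
    \kef,\keg,\keh=\bigO(p\|Q_k\|^3) \qquad\text{and}\qquad \|\hat{H}_k\|\leq M\|Q_k\|^2+\keh\Delta_{\max}. \label{eq_fq_constants}
\end{align}

\begin{corollary} \label{cor_second}
    Suppose Assumption~\ref{ass_basic2} holds, the models satisfy \eqref{eq_fq_constants} and $0<\epsilon\leq1$.
    Let $Q_k=\beta P_k$ with $\beta=p^{1/6}/\sqrt{n}$, where the $P_k$ are independent and satisfy \eqref{eq_jlt2} with
    \[
        \alpha^2=\min\left(\frac{1}{16},\frac{\epsilon}{32Mr}\right) \qquad\text{and}\qquad p\geq\frac{\log(8r/\delta_S)}{c\alpha^2}=\Theta(\epsilon^{-1}r\log(2r)).
    \]
    Then, with probability $1-e^{-\Omega(p^{-1}n^3\epsilon^{-3})}$, the method reaches $\sigma_k\leq\epsilon$ within $\bigO(p^{-1}n^3\epsilon^{-3})$ iterations and $\bigO(pn^3\epsilon^{-3})$ evaluations.
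\end{corollary}
\begin{proof}
    Apply \eqref{eq_jlt2} to the direction of $\grad f(\bx_k)$, to $\bv_1$, and to $(\bv_i\pm\bv_1)/\sqrt{2}$ for $i>1$.
    There are at most $2r$ such vectors.
    So, with conditional probability at least $1-\delta_S$, all their squared norms are preserved to within $\alpha$ and $\|P_k\|\leq P_{\max}:=c'\sqrt{n/p}$.
    In that case $|\hv_i^T\hv_1|\leq\alpha$ by polarization, and $P_k$ is well-aligned.
    Moreover $\|Q_k\|\leq c'p^{-1/3}$, so by \eqref{eq_fq_constants} the iteration is good with $\kappa_d=\bigO(1)$.
    Finally $\theta\geq\frac{9}{16}-\frac29>\frac13$ and $\beta\leq1$, so $\beta^2/3\leq\xi\leq1$.
    Theorem~\ref{thm_second} now applies with $\xi^{-3}\leq27n^3/p$.
\end{proof}

These bounds imply those stated in \cite[Corollary 3.5]{Note}, and are smaller by a factor of $p^2$.
The saving does not come from Lemma~\ref{lem_drift}: it also results from substituting this $\beta$ into the estimate displayed just before that corollary.

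\section{Conclusion}
The first- and second-order bounds of \cite{Note} both follow from the one-step inequality \eqref{eq_drift}.
Given the update rules \eqref{eq_rules}, only two facts about a good iteration need to be checked: a small radius is enlarged, and a successful step at any other radius lowers the objective by a fixed amount.
For the first-order method, dividing a JLT by $\sqrt{n}$ bounds its Frobenius norm in mean square.
The model constants on good iterations are then independent of $n$, and the dimension enters the complexity only through $\alpha_Q^{-2}=\bigO(n)$.

\end{document}
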